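# Zero-Delay Gauss–Markov Multiple Descriptions: The Exact Sum Rate, and the Rate Region at Small Central Distortion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vector Gauss–Markov source $X_t=AX_{t-1}+V_t$, with nonsingular innovation covariance $\Sigma$, is encoded without delay into $L$ descriptions. There is one error-covariance constraint for each single description, and one, $\bar D_0$, for all descriptions together. Rates are average codeword lengths per copy, when many independent copies of the source are coded in parallel with common randomness. We determine the minimum sum rate in single-letter form for every $A$, every $L$, and all constraints, equal or not. We determine the entire rate region when $A\bar D_0A^T\preceq\Sigma$. For a stable scalar source, this holds whenever the central receiver alone needs at least half a bit per sample. These limits are approached by time-invariant predictive coders and time sharing among them. Each quantizer predicts from a fixed combination of its own side reconstruction and the central reconstruction. The rate-region result needs some condition on $\bar D_0$: for a slow random walk, a coder that is silent at every second sample beats all these coders in weighted rate.

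## I. Introduction

A multiple-description (MD) encoder sends several descriptions of a source without knowing which will arrive. Ozarow [2] showed that the region of El Gamal and Cover [1] is exact for two descriptions of a white Gaussian source. For $L$ descriptions with individual and central receivers, Wang and Viswanath [3] found the sum rate of a memoryless vector source, and Chen [4] found the rate region of a scalar one. See [5] for bounds on the vector region and [6] for trees of receivers. Chen, Tian and Diggavi [7] treated two descriptions of a stationary source.

Østergaard, Kochman and Zamir [8] made the symmetric stationary solution explicit and realized it by prediction and noise shaping. They singled out a basic difficulty of predictive MD coding: the receivers hold different reconstructions, and the encoder must choose what to predict from. Their scheme uses noncausal filters, and they left open a time-domain form for the asymmetric case.

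Predictive MD coding is mainly used where there is no time for retransmission, and hence little time for such filters. For one description, the zero-delay limit is well understood [9]–[11]. For two symmetric descriptions of a scalar Gauss–Markov source, Fuglsig and Østergaard [12] derived lower bounds under structural assumptions on the code. They also gave a high-rate scheme within 0.415 bit per description of those bounds. Further constructions appear in [14]. The closest exact result is that of Song, Chen, Wang and Liu [13], who found certain supporting hyperplanes for sequential coding that is robust to lost frames. That model has one packet per frame, rather than $L$ streams which each build their own history. We know of no exact result for the latter problem with source memory and unequal distortions or rates.

In the first part of this paper we prove that, for $\Sigma\succ0$, the minimum zero-delay sum rate is

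$$
R_{\rm sum}=\inf_{D}\ \sup_{N\succ0}F(D,N),\qquad
F(D,N)=\frac12\log\left[\frac{|P_0|\,|D_0+N|}{|D_0|\,|P_0+N|}\prod_{i=1}^L\frac{|P_i+N|}{|D_i+N|}\right]. \tag{1}
$$

Here $P_i=AD_iA^T+\Sigma$. The infimum is over $0\prec D_i\preceq P_i$ that meet the constraints $D_i\preceq\bar D_i$, $0\le i\le L$. The converse makes no structural assumption on the code. We also find the minimum of $\sum_i\alpha_iR_i$ whenever $(1-\alpha_{\min}/\alpha_{\max})A\bar D_0A^T\preceq\Sigma$, which gives the whole rate region if $A\bar D_0A^T\preceq\Sigma$. A limit of (1) covers stable sources with singular $\Sigma$, and so rational spectra with a prescribed finite delay at each receiver.

The optimization in (1) is not a convex program. We therefore construct a solution of its optimality conditions by a fixed-point argument. We then prove that solution globally optimal, by showing that certain relative entropies can only decrease between consecutive packets.

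The proof uses several known ideas. These are Ozarow's noisy auxiliary variable, in the matrix and multi-level forms of [3], [4]; minimax formulas as in [3], [13]; noise enhancement [15]; and integration of Fisher information along a path [16]. The new step is to carry the auxiliary variables through the prediction loops of all $L+1$ receivers with no loss.

In the second part we give the coder. It quantizes the descriptions in succession, as in [17], and couples separate prediction loops through a common feedback loop, as in [8]. The common loop feeds back the central receiver's estimation error. For a scalar source, quantizer $i$ encodes

$$
X_t-\big[(1-\theta_i)\hat X_i+\theta_i\hat X_0\big],\qquad 0<\theta_i<1,
$$

where $\hat X_i$ and $\hat X_0$ are the current side and central estimates of $X_t$.

Section II defines the problem and Section III presents the test channel. Section IV derives the optimal rates. Section V gives the coding scheme and the example where time invariance fails. Section VI concludes. The longer proofs are in the appendices.

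## II. Preliminaries

### A. The Source

Let $X_t=AX_{t-1}+V_t$ for $t\ge1$, where $A$ is any real $d\times d$ matrix. The $V_t$ are i.i.d. $\mathcal N(0,\Sigma)$ and independent of the zero-mean Gaussian vector $X_0$. We assume $\Sigma\succ0$, except in Section IV-D.

As in [8, Sec. V-C] and [9], $n$ independent copies of the source are coded in parallel. From now on $X_t$ and $V_t$ are $d\times n$ matrices, with one column per copy.

### B. Zero-Delay MD Coding

At each time $t\ge0$ the encoder emits binary packets $M_{1,t},\dots,M_{L,t}$. They are functions of $X_0,\dots,X_t$, of private randomness, and of common randomness known to all receivers. Both kinds of randomness are independent of the source. Given the common randomness and the earlier packets of description $i$, the possible values of $M_{i,t}$ form a prefix-free set.

Side receiver $i$ forms $\hat X_{i,t}$ from $M_{i,0},\dots,M_{i,t}$. The central receiver forms $\hat X_{0,t}$ from all packets up to time $t$.

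Fix $\bar D_0,\dots,\bar D_L\succ0$. A tuple $(R_1,\dots,R_L)$ is *achievable* if for every $\gamma>0$ there are an $n$ and a code such that, for infinitely many $T$,

$$
\frac1{nT}\sum_{t=0}^T\mathbb E\,\mathrm{len}(M_{i,t})\le R_i+\gamma\quad(1\le i\le L),\qquad
\frac1T\sum_{t=1}^T\mathrm{Cov}(X_t-\hat X_{i,t})\preceq\bar D_i+\gamma I\quad(0\le i\le L). \tag{2}
$$

The codes we construct satisfy (2) for all large $T$. Let $\mathcal R$ be the set of achievable tuples, and let $R_{\rm sum}=\min_{\mathcal R}\sum_iR_i$.

### C. Additional Notation

Logarithms are natural, lengths are in nats, and $|\cdot|$ is the determinant. For $d\times n$ random matrices, put $\mathrm{Cov}(E,E')=\frac1n\mathbb E[EE'^T]$ and $\mathrm{Cov}(E)=\mathrm{Cov}(E,E)$. We call $E,E'$ uncorrelated if $\mathrm{Cov}(E,E')=0$. We write $\mathrm{mmse}(X|\mathcal F)=\mathrm{Cov}(X-\mathbb E[X|\mathcal F])$. The matrix $Z_N$ has i.i.d. $\mathcal N(0,N)$ columns and is independent of everything else.

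## III. Predictive Form of Ozarow's Test Channel

### A. One Packet

Suppose a packet is to reduce a side error covariance from $P$ to $D$, and the central error covariance from $Q$ to $Q'$. All four matrices are positive definite. For $N\succ0$ put

$$
\rho(N)=\frac12\log\frac{|P+N|}{|D+N|}+\frac12\log\frac{|Q|\,|Q'+N|}{|Q'|\,|Q+N|}. \tag{3}
$$

We say that $N$ *balances* the packet if

$$
(D+N)^{-1}-(P+N)^{-1}=(Q'+N)^{-1}-(Q+N)^{-1}\triangleq J\succeq0. \tag{4}
$$

**Proposition 1 (Test channel).** *Let $P\succeq Q$, let (4) hold, and put $B=J^{1/2}$. Then*

$$\Theta\triangleq I-B(N+NQ^{-1}N)B\succ0 .$$

*Let $E,E_0$ have covariances $P,Q$, with $E-E_0$ uncorrelated with $E_0$. Let $Z$ have covariance $\Theta$ and be uncorrelated with both. Define*

$$
U=B(E+NQ^{-1}E_0)+Z,\qquad U_0=U-B(E-E_0), \tag{5}
$$

$$
E'=E-(D+N)BU,\qquad E_0'=E_0-(Q'+N)BU_0. \tag{6}
$$

*Then $\mathrm{Cov}(E')=D$, $\mathrm{Cov}(E_0')=Q'$, and $E_0'$ is uncorrelated with $U_0$. Moreover,*

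$$
\frac12\log\frac{|\mathrm{Cov}(U)|}{|\Theta|}=\rho(N)=\max_{N'\succ0}\rho(N'). \tag{7}
$$

*Proof.* By (4) and the matrix inversion lemma, the two Schur complements of

$$
\begin{pmatrix}Q&(Q+N)B\\ B(Q+N)&I+B(Q+N)B\end{pmatrix}
$$

are $Q'$ and $\Theta$. Hence $\Theta\succ0$, and $|Q||\Theta|=|Q'||Q+N|/|Q'+N|$.

Since $U_0=B(Q+N)Q^{-1}E_0+Z$, the displayed matrix is the joint covariance of $(E_0,U_0)$. It follows that $\mathrm{Cov}(U)=I+B(P+N)B$ and $\mathrm{Cov}(E,U)=(P+N)B$. The inversion lemma now shows that (6) gives the linear least-squares errors, with covariances $D$ and $Q'$. Also $|\mathrm{Cov}(U)|=|P+N|/|D+N|$, which proves the first equality in (7).

For the second equality, take $n=1$ and all variables jointly Gaussian. The chain rule gives

$$
\rho(N)=I(E,E_0;U)\ge I(E+Z_{N'};U)+I(E_0;U\mid E_0+Z_{N'},E-E_0)=\rho(N').\qquad\blacksquare
$$

### B. Stationary Operation

A *profile* consists of matrices $D_0,\dots,D_L$ and $Q_0,\dots,Q_L$ such that, with $P_i=AD_iA^T+\Sigma$,

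$$
0\prec D_i\preceq P_i,\qquad D_i\preceq\bar D_i,\qquad P_0=Q_0\succeq Q_1\succeq\dots\succeq Q_L=D_0 .
$$

Here $Q_i$ is the central error covariance after the first $i$ packets of a time step. Let $\rho_i$ be the function (3) for $(P,D,Q,Q')=(P_i,D_i,Q_{i-1},Q_i)$.

A *design* is a profile with $D_0\preceq D_i$ for all $i$, together with matrices $N_i\succ0$ such that $N_i$ balances packet $i$. Its rates are $r_i=\rho_i(N_i)$. Designs for other encoding orders are obtained by relabeling the descriptions. Theorem 2 in Section V shows that the rates of every design are achievable.

## IV. Optimal Rates

### A. Optimality Conditions

Fix weights $\alpha_1\ge\dots\ge\alpha_L>0$. The first lemma supplies a design together with multipliers.

**Lemma 1.** *For every $\epsilon>0$ there are a design, positive definite matrices $W_0,\dots,W_L$ and $H_0,\dots,H_L$, and matrices $\tilde N_i\succeq N_i$, such that*

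$$\operatorname{tr}W_i(\bar D_i-D_i)\le\epsilon\operatorname{tr}\bar D_i\qquad(0\le i\le L), \tag{8}$$

$$H_L=W_0+A^TH_0A, \tag{9}$$

*and, for $1\le i\le L$,*

$$H_j=\alpha_i\big[Q_j^{-1}-(Q_j+N_i)^{-1}\big],\qquad j\in\{i-1,i\}, \tag{10}$$

$$\alpha_i(D_i+\tilde N_i)^{-1}=W_i+\alpha_iA^T(P_i+\tilde N_i)^{-1}A, \tag{11}$$

$$|P_i+\tilde N_i|/|D_i+\tilde N_i|=|P_i+N_i|/|D_i+N_i|. \tag{12}$$

*Proof.* See Appendix A. ∎

The second lemma treats each receiver separately, and allows it arbitrary causal information. Call a $\sigma$-field $\mathcal F$ *available at time $t$* if $(V_s)_{s>t}$ is independent of $(X_t,\mathcal F)$. For the central receiver we need the condition

$$
(1-\alpha_L/\alpha_1)\,A\bar D_0A^T\preceq\Sigma. \tag{13}
$$

**Lemma 2.** *Take the matrices of Lemma 1. In both statements below, $\kappa$ is a constant independent of $T$.*

*(a) Let $\mathcal F_0\subset\mathcal F_1\subset\cdots$, with $\mathcal F_t$ available at time $t$. Put $C_t=\mathrm{mmse}(X_t|\mathcal F_t)$. Then, for $1\le i\le L$,*

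$$
\frac{2\alpha_i}n\sum_{t=1}^TI(X_t+Z_{N_i};\mathcal F_t|\mathcal F_{t-1})
\ge T\alpha_i\log\frac{|P_i+N_i|}{|D_i+N_i|}-\sum_{t=1}^T\operatorname{tr}W_i(C_t-D_i)-\kappa(1+\operatorname{tr}C_T).
$$

*(b) Assume (13). For $t\ge1$ let $\mathcal G_{t,0}\subset\dots\subset\mathcal G_{t,L}=\mathcal G_{t+1,0}$, with $\mathcal G_{t,0}$ available at time $t-1$ and $h(X_t|\mathcal G_{t,L})$ finite. Put $C_t=\mathrm{mmse}(X_t|\mathcal G_{t,L})$. Then*

$$
\begin{aligned}
&\sum_{t=1}^T\sum_{i=1}^L\frac{2\alpha_i}nI(X_t;\mathcal G_{t,i}\mid X_t+Z_{N_i},\mathcal G_{t,i-1})\\
&\qquad\ge T\sum_{i=1}^L\alpha_i\log\frac{|Q_{i-1}||Q_i+N_i|}{|Q_i||Q_{i-1}+N_i|}-\sum_{t=1}^T\operatorname{tr}W_0(C_t-D_0)-\kappa(1+\operatorname{tr}C_T).
\end{aligned}
$$

*Proof.* See Appendix B. ∎

### B. Sum Rate and Rate Region

**Theorem 1.** *Let $\Sigma\succ0$.*

*(i) If $\alpha_1\ge\dots\ge\alpha_L>0$ satisfy (13), then*

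$$
\min_{\mathcal R}\sum_i\alpha_iR_i=\inf_{\rm designs}\sum_i\alpha_ir_i=\inf_{\rm profiles}\ \sum_i\alpha_i\sup_{N\succ0}\rho_i(N). \tag{14}
$$

*(ii) For all $A$ and all $\bar D_0,\dots,\bar D_L\succ0$, the minimum sum rate is given by (1).*

*(iii) If $A\bar D_0A^T\preceq\Sigma$, then $\mathcal R$ is the closed convex hull of the sets $\{R:R_i\ge r_i\text{ for all }i\}$, taken over all designs and all encoding orders.*

*Proof.* Take the design of Lemma 1 and put

$$c_\epsilon=\sum_{i=1}^L\alpha_ir_i-\frac\epsilon2\sum_{i=0}^L\operatorname{tr}\bar D_i .$$

By Theorem 2 and (7), each of the three quantities in (14) is at most $\sum_i\alpha_ir_i$. We show that each is at least $c_\epsilon$. Part (i) then follows by letting $\epsilon\to0$.

Consider a code satisfying (2). Let $\mathcal F_{i,t}$ be generated by the common randomness and $M_{i,0},\dots,M_{i,t}$. Let $\mathcal G_{t,i}$ be generated by the common randomness, all packets before time $t$, and $M_{1,t},\dots,M_{i,t}$. Put $Y=X_t+Z_{N_i}$. Since $\mathcal F_{i,t-1}\subset\mathcal G_{t,i-1}$,

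$$
\begin{aligned}
\mathbb E\,\mathrm{len}(M_{i,t})&\ge H(M_{i,t}|\mathcal F_{i,t-1})\\
&=I(Y;M_{i,t}|\mathcal F_{i,t-1})+H(M_{i,t}|Y,\mathcal F_{i,t-1})\\
&\ge I(Y;M_{i,t}|\mathcal F_{i,t-1})+I(X_t;M_{i,t}|Y,\mathcal G_{t,i-1}).
\end{aligned} \tag{15}
$$

Also $h(X_t|\mathcal G_{t,L})\ge h(V_t)-\sum_i\mathbb E\,\mathrm{len}(M_{i,t})>-\infty$, so Lemma 2 applies.

Let $C_{i,t}$ be the mmse matrix of receiver $i$ at time $t$. For $T$ as in (2), we have $\sum_{t=1}^TC_{i,t}\preceq T(\bar D_i+\gamma I)$. Hence some $T'\in[T-\sqrt T,T]$ has $\sum_i\operatorname{tr}C_{i,T'}=O(\sqrt T)$. Multiply (15) by $\alpha_i/(nT)$, sum over $i$ and $1\le t\le T'$, and apply Lemma 2. This gives

$$
\sum_{i=1}^L\alpha_i(R_i+\gamma)\ge\sum_{i=1}^L\alpha_ir_i-\frac12\sum_{i=0}^L\operatorname{tr}W_i(\bar D_i+\gamma I-D_i)-O(T^{-1/2}).
$$

Let $T\to\infty$ and then $\gamma\to0$. By (8), $\sum_i\alpha_iR_i\ge c_\epsilon$.

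Next take any profile $(D_i^\circ,Q_i^\circ)$, with functions $\rho_i^\circ$. Treat each receiver on its own probability space. For receiver $i$, start the source with covariance $D_i^\circ$ and give the receiver no initial information. A linear Gaussian measurement can reduce an error covariance to any smaller positive definite matrix. So there are Gaussian observations that reproduce that receiver's part of the profile at every time. Apply Lemma 2 to them, divide by $2T$, let $T\to\infty$, and add the results. By (8),

$$
\sum_i\alpha_i\rho_i^\circ(N_i)\ge c_\epsilon. \tag{16}
$$

This bounds the third quantity in (14), and by (7) also the second.

For (ii), take all $\alpha_i=1$, so that (13) holds. For a common $N$, the sum $\sum_i\rho_i(N)$ telescopes to $F(D,N)$. Hence the right side of (1) is at most (14). On the other hand, (10) forces $N_1=\dots=N_L$. By (16), the right side of (1) is therefore at least $c_\epsilon$.

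For (iii), condition (13) holds for all positive weights after sorting. The stated hull is achievable, by Theorem 2 and by splitting the $n$ copies among designs. It is a closed, convex, upward-closed subset of the nonnegative orthant. It is therefore the intersection of its supporting half-spaces with strictly positive normals. By (i), each of them contains $\mathcal R$. ∎

For $A=0$, (1) is the sum rate of [3], and the hypothesis of (iii) always holds.

### C. The Scalar Source

**Corollary 1.** *Let $d=1$, $A=a$ and $\Sigma=\sigma^2>0$. Suppose $\bar D_i\le a^2\bar D_i+\sigma^2$ for $0\le i\le L$. Then*

$$
R_{\rm sum}=\sup_{\substack{N>0\\ (a^2-1)N\le\sigma^2}}\frac12\log\left[\frac{(a^2\bar D_0+\sigma^2)(\bar D_0+N)}{\bar D_0\,(a^2\bar D_0+\sigma^2+N)}\prod_{i=1}^L\frac{a^2\bar D_i+\sigma^2+N}{\bar D_i+N}\right].
$$

*Proof.* If $(a^2-1)N\le\sigma^2$, each side factor of $F(D,N)$ is nonincreasing in $D_i$. The central factor has logarithmic derivative

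$$\frac{a^2N}{P_0(P_0+N)}-\frac N{D_0(D_0+N)},$$

which is nonpositive because $a^2D_0\le P_0$ and $D_0\le P_0$. Thus (1) gives the lower bound.

Conversely, (11) gives $(a^2-1)\tilde N_i<\sigma^2$. So the common $N$ of Lemma 1 lies in the stated range. Applying (16) with $D^\circ=\bar D$ gives $R_{\rm sum}\le F(\bar D,N)+O(\epsilon)$. ∎

The hypothesis only excludes constraints above the stationary variance. The zero-delay rate of the central receiver alone is $\frac12\log(a^2+\sigma^2/\bar D_0)$ [10]. If $|a|\le1$ and this rate is at least half a bit, then $a^2\bar D_0\le\sigma^2$, and Theorem 1(iii) gives the entire region. If $a^2\le1/2$, it does so for every $\bar D_0$ up to the stationary variance.

### D. Rational Spectra and Finite Delays

**Corollary 2.** *Let $A$ be stable, let $\Sigma\succeq0$ be possibly singular, and let the source be stationary. Let $K_A=AK_AA^T+I$. Let $R^\epsilon$ be the value of (1) for innovation covariance $\Sigma+\epsilon I$ and constraints $\bar D_i+\epsilon K_A$. Then $R_{\rm sum}=\lim_{\epsilon\downarrow0}R^\epsilon$.*

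*Proof.* Put $X^\epsilon=X+\sqrt\epsilon X'$, where $X'$ is an independent stationary source with the same $A$ and innovation covariance $I$.

An encoder of $X^\epsilon$ can causally generate a version of $X$. It samples $X_0$ given $X_0^\epsilon$, and each innovation of $X$ given that of $X^\epsilon$. It can then run a code for $X$, and each error covariance grows by $\epsilon K_A$. Hence $R^\epsilon\le R_{\rm sum}$.

An encoder of $X$ can add $\sqrt\epsilon X'$ and run a code for $X^\epsilon$. The average error covariances are then at most $\bar D_i+O(\sqrt\epsilon)I$. Definition (2) is closed under limits of rates and constraints, so $\liminf R^\epsilon\ge R_{\rm sum}$. ∎

*Remark 1.* A stationary Gaussian source with a rational spectrum has such a state, computable from the past of the source. The state can be enlarged to hold any fixed number of past samples. A mean-squared constraint at receiver $i$ with a finite delay then bounds one diagonal entry of its error covariance. The averaged mmse matrices of any code are bounded, so they converge along a subsequence. The tradeoff between sum rate and these mean-squared errors therefore follows from Corollary 2, by varying the $\bar D_i$ and taking the closure.

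### E. Example

Let $a=\sigma^2=1$, $L=2$ and $(\bar D_0,\bar D_1,\bar D_2)=(1,2,3)$. Take $D_i=\bar D_i$ and $(Q_0,Q_1,Q_2)=(2,\frac43,1)$. Then $N=2$ balances both packets, with $J=\frac1{20}$ and $J=\frac1{30}$. The rates are $r_1=\log\frac54$ and $r_2=\log\frac65$.

By (7) and Corollary 1, $R_{\rm sum}=\log\frac32$, or about 0.585 bit. The point-to-point bounds give only 0.5 bit. By (5), the first quantizer predicts from $\frac12\hat X_1+\frac12\hat X_0$, and the second from $\frac25\hat X_2+\frac35\hat X_0$.

## V. Optimal Time-Domain Coding

### A. Coding Scheme

We use the following facts on entropy-coded dithered quantization [18], [19]. With a subtractive dither uniform on the Voronoi cell of a lattice, the error $Z$ is uniform on that cell and independent of the input $S$. The entropy of the index given the dither is $h(S+Z)-h(Z)$. There are lattices in $\mathbb R^n$ whose normalized second moments satisfy $G_n\to1/(2\pi e)$, and $G_1=1/12$. We scale the lattice to unit second moment per dimension and use fresh dithers throughout.

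Fix a design, and let $B_i,\Theta_i$ be as in Proposition 1. Receiver $i$ keeps an estimate $\hat X_i$. The encoder and the central receiver keep all of $\hat X_0,\dots,\hat X_L$. At time $t\ge1$, every estimate is first multiplied by $A$. Then, for $i=1,\dots,L$:

1. The encoder forms
$$\Theta_i^{-1/2}B_i\big[(X_t-\hat X_i)+N_iQ_{i-1}^{-1}(X_t-\hat X_0)\big].$$
It quantizes each row with dither, and entropy-codes the indices into $M_{i,t}$. Let $U$ be $\Theta_i^{1/2}$ times the reconstruction.
2. The central estimate is increased by $(Q_i+N_i)B_i\big[U-B_i(\hat X_0-\hat X_i)\big]$.
3. The side estimate $\hat X_i$ is increased by $(D_i+N_i)B_iU$.

At time $0$, every description carries the same dithered quantization of $D_0^{-1/2}X_0$. This gives an estimate $\hat X_0$ with error covariance $D_0$. Each $\hat X_i$ is set to $\hat X_0$ plus Gaussian noise of covariance $D_i-D_0$, drawn from the common randomness. These packets have finite expected length and do not affect the rates.

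**Theorem 2.** *For every design, every $n$ and every $t\ge1$, the scheme has $\mathrm{Cov}(X_t-\hat X_{i,t})=D_i$ for $0\le i\le L$, and*

$$
\frac1n\mathbb E\,\mathrm{len}(M_{i,t})\le r_i+\frac d2\log(2\pi eG_n)+\frac{\log2}n .
$$

*In particular $(r_1,\dots,r_L)\in\mathcal R$. For $n=1$, the excess over $r_i$ is below $0.255d+1$ bits.*

*Proof.* Put $E_j=X_t-\hat X_j$. We show by induction that the errors have the covariances prescribed by the design, and that $E_0$ is uncorrelated with every $E_j-E_0$. This holds at time $0$. The prediction step $E_j\mapsto AE_j+V_t$ preserves it.

Packet $i$ implements (5) and (6), with noise independent of all earlier variables. Since $P_i\succeq P_0\succeq Q_{i-1}$, Proposition 1 gives the new covariances. The new $E_0$ is uncorrelated with $U_0$ and with the old differences $E_j-E_0$. The new differences are linear combinations of these, which completes the induction.

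The whitened noise has entropy $-\frac{nd}2\log G_n$. The whitened output has entropy at most $\frac n2\log\big(|2\pi e\,\mathrm{Cov}(U)|/|\Theta_i|\big)$. A prefix code loses at most one bit, so (7) gives the length bound. ∎

### B. Failure of Time Invariance for Slow Sources

**Proposition 2.** *Let $d=1$, $A=1$, $\Sigma=\tau$ and $L=2$. Let $\bar D_i=v_i-\tau/2$, where $(v_0,v_1,v_2)=(1,\,2\sqrt2-1,\,3\sqrt2-2)$. For all sufficiently small $\tau>0$,*

$$\min_{\mathcal R}\,(4R_1+3R_2)<\inf\,(4r_1+3r_2),$$

*where the infimum is over all designs in either order. Thus the hypotheses of Theorem 1(i) and (iii) cannot be dropped.*

*Proof.* See Appendix C. ∎

## VI. Conclusions and Discussion

We found the zero-delay sum rate of Gauss–Markov MD coding with individual and central receivers, for arbitrary distortion constraints. For nonsingular innovations, we also found the rate region when $A\bar D_0A^T\preceq\Sigma$. Ozarow's auxiliary noise has a direct role in the coder: $N_iQ_{i-1}^{-1}$ is the gain with which the central error is fed to quantizer $i$. The coder is asymmetric and uses no noncausal filter.

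The rate region remains open outside (13). Proposition 2 shows that it then involves the scheduling of packets over time. We do not know whether periodic versions of the scheme suffice.

## Appendix A: Proof of Lemma 1

We first solve the optimality conditions for one packet.

**Lemma 3.** *Let $P\succeq Q\succ0$ and $S,H\succ0$. There is a unique triple $D,Q',N\succ0$ satisfying (4) and*

$$
(D+N)^{-1}\succeq S,\qquad\big[(D+N)^{-1}-S\big](P-D)=0,\qquad Q'^{-1}-(Q'+N)^{-1}=H. \tag{17}
$$

*It is continuous in $(P,Q,S,H)$. With $b=\|Q^{-1}+S\|$, it satisfies*

$$
Q'\preceq D,\qquad Q'^{-1}\preceq Q^{-1}+S+H,\qquad\|N^{-1}\|\le b+b^2\|H^{-1}\|,\qquad Q^{-1}-(Q+N)^{-1}\preceq S+H. \tag{18}
$$

*Proof.* For $N\succ0$, consider

$$\ell(D,Q';N)=2\rho(N)+\operatorname{tr}SD+\operatorname{tr}HQ'$$

on the set $-N\prec D\preceq P$, $Q'\succ0$. It is strictly convex. For the $Q'$ part this follows from $Q'^{-1}\succ(Q'+N)^{-1}\succ0$. It tends to $+\infty$ at infinity and at the open boundary. So it has a unique minimizer, characterized by the Karush–Kuhn–Tucker conditions (17).

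Put $\Delta=P-D$. By the inversion lemma, $J_s\triangleq(D+N)^{-1}-(P+N)^{-1}$ depends on $(D+N)^{-1}$ only through $(D+N)^{-1}\Delta^{1/2}$. By (17), this product equals $S\Delta^{1/2}$. Therefore

$$0\preceq J_s=S-(S^{-1}+\Delta)^{-1}\preceq S .$$

Let $\varphi(N)$ be the minimum value of $\ell$. By the envelope theorem, $\nabla\varphi=J_c-J_s$, where $J_c=(Q'+N)^{-1}-(Q+N)^{-1}$. The choice $D=P-N$, $Q'=Q$ shows that $\varphi\to-\infty$ as $\|N\|\to\infty$. Thus $\varphi$ has a maximum on $\{N\succeq\eta I\}$ for every $\eta>0$.

At that maximum $\nabla\varphi\preceq0$. Hence $\Omega\triangleq(Q'+N)^{-1}\preceq Q^{-1}+S$. By (17),

$$Q'^{-1}=\Omega+H,\qquad N^{-1}=\Omega+\Omega H^{-1}\Omega .$$

So $N^{-1}$ is bounded independently of $\eta$. For small $\eta$ the maximum is therefore interior, and $J_c=J_s$. This is (4). Since $P\succeq Q$, (4) gives $D\succeq Q'\succ0$, which proves existence.

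The same relations give the first three bounds in (18) for any solution. For the last bound, $Q'\preceq Q$ gives $Q^{-1}-(Q+N)^{-1}\preceq H+J\preceq H+S$.

Suppose $(x,N)$ and $(\hat x,\hat N)$ are two solutions, where $x=(D,Q')$. By (7) and minimality,

$$\ell(x;N)\ge\ell(x;\hat N)\ge\ell(\hat x;\hat N).$$

The same holds with the roles exchanged, so there is equality throughout. Strict convexity gives $x=\hat x$, and then (17) gives $N=\hat N$.

Finally, (18), $D\preceq P$ and $N\preceq S^{-1}$ confine the solution, locally in the data, to a compact set of positive definite triples. Uniqueness then implies continuity. ∎

Now choose $\mu>\epsilon$ with $\mu>\alpha_1/\lambda_{\min}(\bar D_i)$ for all $i$. Put $\beta=\mu+\alpha_1\|A^T\Sigma^{-1}A\|$. Let $\mathcal K$ be the compact convex set of symmetric matrices satisfying

$$
0\preceq D_0\preceq D_i\preceq(\alpha_1/\epsilon)I,\qquad\epsilon I\preceq W_i\preceq\mu I\qquad(0\le i\le L),
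$$

$$
\epsilon I\preceq S_i\preceq\beta I,\qquad c_iI\preceq H_i\preceq(L-i+1)\beta I\qquad(1\le i\le L).
$$

Here $c_L=\epsilon$, and the other $c_i\in(0,\epsilon]$ are chosen below.

Given a point of $\mathcal K$, put $P_i=AD_iA^T+\Sigma$ and $Q_0=P_0$. For $i=1,\dots,L$ in turn, apply Lemma 3 to $(P_i,Q_{i-1},S_i/\alpha_i,H_i/\alpha_i)$. This is allowed because $P_i\succeq P_0\succeq Q_{i-1}$. Call the solution $(D_i^*,Q_i,N_i)$. Put $\tilde N_i=\alpha_iS_i^{-1}-D_i^*$, so that $\tilde N_i\succeq N_i$ by (17). Define

$$
D_0^*=Q_L,\qquad S_i^*=W_i+\alpha_iA^T(P_i+\tilde N_i)^{-1}A,\qquad W_i^*=\Pi(W_i+D_i-\bar D_i),
$$

$$
H_{i-1}^*=\alpha_i\big[Q_{i-1}^{-1}-(Q_{i-1}+N_i)^{-1}\big],\qquad H_L^*=W_0+A^TH_0^*A,
$$

where $\Pi$ clips eigenvalues to $[\epsilon,\mu]$.

We check that the starred point lies in $\mathcal K$. First, $Q_L\preceq Q_i\preceq D_i^*\preceq\alpha_iS_i^{-1}$, which gives the bounds on the $D_i^*$. Since $P_i\succeq\Sigma$, the matrices $S_i^*$ and $H_L^*$ lie between $\epsilon I$ and $\beta I$. By (18), $H_{i-1}^*\preceq S_i+H_i$, which gives the remaining upper bounds.

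For the remaining lower bounds, (18) bounds every $Q_j^{-1}$ independently of the $c_i$, and $Q_j\preceq P_0$ is bounded too. It then bounds $N_i^{-1}$ in terms of $c_i$ alone. Since

$$H_{i-1}^*=\alpha_i\big(Q_{i-1}+Q_{i-1}N_i^{-1}Q_{i-1}\big)^{-1},$$

we can choose $c_{L-1},\dots,c_1$ in turn so that $H_{i-1}^*\succeq c_{i-1}I$.

The map is continuous, so Brouwer's theorem gives a fixed point. Set $H_0=H_0^*$ there. Equations (9)–(11) hold by construction. By (17), both sides of (12) equal $|I+S_i(P_i-D_i)/\alpha_i|$.

It remains to check the distortion constraints and (8). At the fixed point, $W_i=\Pi(W_i+D_i-\bar D_i)$. So $W_i$ and $D_i-\bar D_i$ have a common orthonormal eigenbasis. On a basis vector, $D_i-\bar D_i$ can be positive only if $W_i$ has eigenvalue $\mu$, and negative only if $W_i$ has eigenvalue $\epsilon$.

Equations (9)–(11) give $D_i\preceq\alpha_1W_i^{-1}$ for $0\le i\le L$. If $W_iv=\mu v$ for a unit vector $v$, then $v^TD_iv\le\alpha_1/\mu<v^T\bar D_iv$. Positive eigenvalues therefore do not occur. Hence $D_i\preceq\bar D_i$, and $\operatorname{tr}W_i(\bar D_i-D_i)=\epsilon\operatorname{tr}(\bar D_i-D_i)$. ∎

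## Appendix B: Proof of Lemma 2

### A. Distance from a Gaussian Reference

Let $X$ be a $d\times n$ random matrix with finite second moments, and let $\mathcal F$ be a $\sigma$-field. Put $m=\mathbb E[X|\mathcal F]$ and $C=\mathrm{mmse}(X|\mathcal F)$. Fix a *reference* $D\succ0$.

Let $\delta(N)\ge0$ be $2/n$ times the expected relative entropy of the conditional law of $X-m+Z_N$ given $\mathcal F$, with respect to $\mathcal N(0,D+N)^{\otimes n}$. Then

$$
\tfrac2nh(X+Z_N|\mathcal F)=\log|2\pi e(D+N)|+\operatorname{tr}\big[(D+N)^{-1}(C-D)\big]-\delta(N). \tag{19}
$$

Suppose now that $h(X|\mathcal F)$ is finite. For $0\prec H\prec D^{-1}$, define $N\succ0$ by $H=D^{-1}-(D+N)^{-1}$. Put $\Gamma=D+N$ and $Y=X+Z_N$, and define

$$
f(H)=\delta(0)-\delta(N),\qquad\xi=Y-m+\Gamma\,\nabla\log p(Y|\mathcal F),\qquad K(H)=\mathrm{Cov}(\xi)\succeq0 .
$$

The matrix de Bruijn identity [20] states that the gradient of $\frac2nh(Y|\mathcal F)$ with respect to $N$ is $\mathcal J=\mathrm{Cov}(\nabla\log p(Y|\mathcal F))$. Integration by parts gives $K=C-D-\Gamma+\Gamma\mathcal J\Gamma$. Hence $\nabla_N\delta=-\Gamma^{-1}K\Gamma^{-1}$. Since $dN=\Gamma\,dH\,\Gamma$, we get $\nabla f=K$.

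As $N\to0$, we have $\delta(N)\to\delta(0)$. One inequality is data processing. The other follows from lower semicontinuity of relative entropy and Fatou's lemma. Thus $f$ is nonnegative and nondecreasing, and

$$
f(H)=\int_0^1\operatorname{tr}\big[HK(sH)\big]\,ds. \tag{20}
$$

We also use the following equivalence, valid for $\Gamma,\Gamma'\succ0$:

$$
\Gamma'\succeq A\Gamma A^T\iff\Gamma^{-1}\succeq A^T\Gamma'^{-1}A. \tag{21}
$$

Both sides say that $\|\Gamma'^{-1/2}A\Gamma^{1/2}\|\le1$. The strict version holds for the same reason.

**Lemma 4.** *Let $a\ge b>0$ and $0\prec H\prec bD^{-1}$.*

*(a) We have $af(H/a)\ge bf(H/b)$.*

*(b) Let $f'$ be defined like $f$, for $X'=AX+Z_\Sigma$, the same $\mathcal F$, and the reference $P=ADA^T+\Sigma$. Suppose that*

$$0\prec H'\prec bP^{-1},\qquad A^TH'A\prec H,\qquad(1-b/a)ADA^T\preceq\Sigma .$$

*Then $af'(H'/a)\le bf(H/b)$.*

*Proof.* We start with a form of Blachman's projection argument [21]. Let $Y'=GY+Z'$ have a smooth conditional density, where $Z'$ is independent Gaussian noise with column covariance $\Gamma'-G\Gamma G^T\succeq0$. Put $\xi'=Y'-Gm+\Gamma'\nabla\log p(Y'|\mathcal F)$. For a test function $\psi$, integration by parts, conditionally on $\mathcal F$, gives

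$$
\mathbb E[G\xi\,\psi(Y')]=\mathbb E[(Y'-Gm)\psi(Y')]-\Gamma'\,\mathbb E[\nabla\psi(Y')]=\mathbb E[\xi'\psi(Y')].
$$

So $\xi'=\mathbb E[G\xi\mid Y',\mathcal F]$, and

$$\mathrm{Cov}(\xi')\preceq G\,\mathrm{Cov}(\xi)\,G^T. \tag{22}$$

With $G=I$, (22) shows that $K$ is nonincreasing in $H$. By (20), $af(H/a)=\int_0^1\operatorname{tr}[HK(sH/a)]\,ds$. This proves (a).

For (b), put $\Xi=D^{-1}-A^TP^{-1}A$, which is positive definite because $\Sigma\succ0$. The last hypothesis says that $P\succeq(2-b/a)ADA^T$. By (21), $\Xi\succeq(1-b/a)A^TP^{-1}A$. Also $H'\preceq\lambda bP^{-1}$ for some $\lambda<1$. Hence

$$(1/b-1/a)A^TH'A\preceq\lambda\Xi\prec\Xi .$$

We may therefore choose $\hat H$ with $A^TH'A\prec\hat H\preceq H$ and $\hat H/b-A^TH'A/a\preceq\Xi$. For $0<s\le1$ this gives

$$D^{-1}-s\hat H/b\succeq A^T(P^{-1}-sH'/a)A .$$

Consider the noisy version $Y$ of $X$ at level $s\hat H/b$, and the noisy version $Y'$ of $X'$ at level $sH'/a$. By (21), $Y'$ has the same conditional law as $AY+Z'$, with $Z'$ as above. So (22) gives $K'(sH'/a)\preceq AK(s\hat H/b)A^T$. Therefore

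$$
af'(H'/a)=\int_0^1\operatorname{tr}[H'K'(sH'/a)]\,ds\le\int_0^1\operatorname{tr}[\hat HK(s\hat H/b)]\,ds=bf(\hat H/b)\le bf(H/b).\qquad\blacksquare
$$

### B. Side Receivers

Drop the index $i$. Since $\tilde N\succeq N$, replacing $Z_N$ by $Z_{\tilde N}$ can only reduce the mutual information.

Let $\delta_t$ be $\delta(\tilde N)$ for $(X_t,\mathcal F_t)$ with reference $D$. Let $\delta_t^-$ be $\delta(\tilde N)$ for $(X_t,\mathcal F_{t-1})$ with reference $P$. Put $G=A^T(P+\tilde N)^{-1}A$. We have $\mathrm{mmse}(X_t|\mathcal F_{t-1})-P=A(C_{t-1}-D)A^T$. So (19), (11) and (12) give

$$
\tfrac2nI(X_t+Z_{\tilde N};\mathcal F_t|\mathcal F_{t-1})=\log\frac{|P+N|}{|D+N|}-\frac1\alpha\operatorname{tr}W(C_t-D)+\operatorname{tr}G(C_{t-1}-C_t)+\delta_t-\delta_t^- .
$$

By (11) and (21), the matrix

$$P+\tilde N-A(D+\tilde N)A^T=\Sigma+\tilde N-A\tilde NA^T$$

is positive semidefinite. Consider the channel that multiplies by $A$ and adds Gaussian noise with this covariance. It maps the two laws compared in $\delta_{t-1}$ to the two laws compared in $\delta_t^-$. Data processing gives $\delta_t^-\le\delta_{t-1}$.

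Sum over $t$. Since $\delta_T\ge0$ and $\delta_0<\infty$, part (a) follows.

### C. Central Receiver

For $0\le j\le L$, let $f_{t,j}$ be the function $f$ for $(X_t,\mathcal G_{t,j})$ with reference $Q_j$. Put

$$u_{t,j}=\operatorname{tr}H_j\big(\mathrm{mmse}(X_t|\mathcal G_{t,j})-Q_j\big).$$

The mutual information in part (b) equals

$$I(X_t;\mathcal G_{t,i}|\mathcal G_{t,i-1})-I(X_t+Z_{N_i};\mathcal G_{t,i}|\mathcal G_{t,i-1}).$$

By (19) and (10), $2\alpha_i/n$ times this quantity is

$$
\alpha_i\log\frac{|Q_{i-1}||Q_i+N_i|}{|Q_i||Q_{i-1}+N_i|}+u_{t,i-1}-u_{t,i}+\alpha_if_{t,i}\Big(\frac{H_i}{\alpha_i}\Big)-\alpha_if_{t,i-1}\Big(\frac{H_{i-1}}{\alpha_i}\Big). \tag{23}
$$

We sum (23) over $i$ and $t$. By (9), $u_{t,L}=u_{t+1,0}+\operatorname{tr}W_0(C_t-D_0)$. So the $u$ terms add up to

$$-\sum_{t=1}^T\operatorname{tr}W_0(C_t-D_0)+u_{1,0}-\operatorname{tr}A^TH_0A(C_T-D_0).$$

It remains to bound the $f$ terms from below. Within a time step, Lemma 4(a) gives

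$$\alpha_if_{t,i}(H_i/\alpha_i)\ge\alpha_{i+1}f_{t,i}(H_i/\alpha_{i+1}),\qquad1\le i<L .$$

Between time steps we need $H_0\prec\alpha_LP_0^{-1}$. By (10), for $j\in\{i-1,i\}$,

$$H_j\prec\alpha_LQ_j^{-1}\iff(\alpha_i-\alpha_L)N_i\prec\alpha_LQ_j .$$

This holds for $i=j=L$. It passes from $j=i$ to $j=i-1$ because $Q_{i-1}\succeq Q_i$. Backward induction gives the claim.

Now (9), (13) and $D_0\preceq\bar D_0$ supply the other hypotheses of Lemma 4(b), with $a=\alpha_1$, $b=\alpha_L$, $H'=H_0$ and $H=H_L$. Hence

$$\alpha_Lf_{t,L}(H_L/\alpha_L)\ge\alpha_1f_{t+1,0}(H_0/\alpha_1).$$

The $f$ terms therefore add up to at least $-\alpha_1f_{1,0}(H_0/\alpha_1)$, which is finite and independent of $T$. This proves part (b). ∎

## Appendix C: Proof of Proposition 2

Put $(\alpha_1,\alpha_2)=(4,3)$ and $(\nu_1,\nu_2)=(1,2)$. Define

$$g_i(q)=\frac{\alpha_i\nu_i}{q(q+\nu_i)} .$$

Both functions decrease. They equal $2$ at $q=1$, with slopes $-3$ and $-8/3$, and $g_1<g_2$ exactly when $q>1$. Hence, for a constant $c$,

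$$
\begin{aligned}
\Psi(u)&\triangleq\sum_{i=1}^2\alpha_i\log\frac{v_i+\nu_i+u/2}{v_i+\nu_i-u/2}+\int_{1-u/2}^{1+u/2}\min(g_1,g_2)\,dq\\
&=cu-\frac{u^2}{24}+O(u^3).
\end{aligned}
$$

Take any design, in either order. By (7), $r_i\ge\rho_i(\nu_i)$. The side part of $2\alpha_i\rho_i(\nu_i)$ decreases in $D_i$. Its central part is the integral of $g_i$ over the central variances crossed by packet $i$. The two packets together cross $[D_0,D_0+\tau]$, and $D_0\le1-\tau/2$. Therefore

$$
4r_1+3r_2\ge\frac{\Psi(\tau)}2=\frac{c\tau}2-\frac{\tau^2}{48}+O(\tau^3). \tag{24}
$$

Now code only the even samples, which form a random walk with innovation variance $u=2\tau$. Use $D_i=v_i-u/2$ and $(Q_0,Q_1,Q_2)=(1+u/2,\,1,\,1-u/2)$. For these values, $2\sum_i\alpha_i\rho_i(\nu_i)=\Psi(u)$.

The balance equation for packet $i$ is

$$(v_i+N)^2-u^2/4=2(1+N)(1+N\pm u/2),$$

with the plus sign for $i=1$. At $u=0$ it has the simple root $\nu_i$, so for small $u$ it has a root $N_i=\nu_i+O(u)$. This gives a design. Between $\nu_i$ and $N_i$ the derivative of $\rho_i$ is $O(u^2)$. So the weighted rate of this design is $\Psi(u)/2+O(u^3)$.

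Let each receiver hold its estimate at odd times. Its distortion alternates between $v_i-\tau$ and $v_i$, with average $\bar D_i$. By Theorem 2, the weighted rate per original sample is

$$\frac{\Psi(2\tau)}4+O(\tau^3)=\frac{c\tau}2-\frac{\tau^2}{24}+O(\tau^3).$$

For small $\tau$ this is strictly below (24). ∎
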